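# ON THE UNIMODALITY AND THE EXACT MINIMAX RISK OF TIKHONOV REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Tikhonov regularized total least squares* (TRTLS) treats an ill-conditioned $m\times n$ system $Ax\approx b$ in which both $A$ and $b$ are noisy. The problem is nonconvex. It reduces to the minimization of a single variable function $\mathcal G$, which may have nonglobal local minimizers. We prove that this difficulty disappears when the true solution is bounded, the regularization dominates the noise, and the bias level $\delta$ is small. Then $\mathcal G$ is strictly unimodal on an interval of length of order $\delta^{-2}$ that contains the global minimizer, and on its whole domain if the regularization matrix satisfies $L^TL\succeq I$. Bisection therefore finds the global solution, even under Gaussian noise that exceeds the true matrix in norm. For Gaussian noise we also determine the exact asymptotic minimax risk. We assume $m\ge n$, a Sobolev ellipsoid of order greater than $1/2$, and singular values that decay at least polynomially, and we prescribe the true Gram matrix and the norm of the solution up to a small tolerance. With a suitable regularization matrix, TRTLS comes arbitrarily close to this risk. In the same model, every least squares method with a radially nondecreasing penalty can be inconsistent while TRTLS remains optimal.

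**Key words.** total least squares, Tikhonov regularization, unimodality, trust region subproblem, minimax risk, Pinsker constant

**AMS subject classifications.** 65F22, 90C26, 90C32, 62C20

## 1. Introduction.

Discretized inverse problems lead to ill-conditioned systems $Ax\approx b$, and in many of them the matrix $A\in\mathbb R^{m\times n}$ is measured, just as $b$ is. Total least squares (TLS) [13] accounts for both sources of error by minimizing the fractional residual
$$r(x)=\frac{\|Ax-b\|^2}{\alpha(x)},\qquad \alpha(x)=1+\|x\|^2 .$$
(Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.) Like least squares (LS), it must be regularized. One may bound a seminorm $\|Lx\|$ [3, 12] or, following Beck and Ben-Tal [2], solve
$$\text{(TRTLS)}\qquad \min_{x\in\mathbb R^n}\ \{\mathcal H(x)\equiv r(x)+\rho\|Lx\|^2\},\qquad \rho>0. \tag{1}$$

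In [2], problem (1) is rewritten as the minimization over $\alpha\ge1$ of
$$\mathcal G(\alpha)=\min\{\mathcal H(x):\alpha(x)=\alpha\}. \tag{2}$$
Each value of $\mathcal G$ requires one trust region subproblem (TRS). Bisection solves (1) if $\mathcal G$ is unimodal, which is proved in [2] for nondegenerate data with $L=I$. Two observations of that paper were left unexplained. The function $\mathcal G$ was almost always unimodal for other matrices $L$ as well, and TRTLS restored a blurred image better than Tikhonov regularized LS. They raise two questions: *when does bisection find the global solution, and can any method do better than that solution?*

On the first question, Xia, Wang, and Yang [22] gave an explicit instance on which bisection fails. They also gave a branch-and-bound method that needs $O(1/\sqrt\epsilon)$ subproblems when $\mathcal G$ is differentiable. Other algorithms appear in [17, 20].

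On the second question, error bounds for constrained TLS under bounded noise are given in [19]. For fixed $n$, the limiting covariance of TLS is classical [11], and the corresponding instrumental variables estimator has known optimality properties [1]. For inverse problems with a noisy operator, minimax rates were found in [8, 15], and the case of known singular vectors was treated in [7]. In those settings a suitable basis of the range is known, and the number of equations plays no role. Rates for a jackknife estimator with many weak instruments are given in [5]. We are not aware of an exact minimax constant for an ill-posed problem with unknown left singular vectors.

In this paper we address both questions. Let $\bar A$ and $\bar x$ be the true matrix and solution, and let $\delta^2=\rho/\lambda_{\min}(\bar A^T\bar A+\rho L^TL)$. The number $\delta\|L\bar x\|$ bounds the bias of Tikhonov regularization with exact data, so small $\delta$ is the natural working regime.

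First, in section 2 we derive an inequality that compares any TRS solution with any stationary point of $\mathcal H$. In section 3 we use it to prove unimodality when $\delta$ is small, $\bar x$ and $L\bar x$ are bounded, and $\rho$ dominates the noise. The matrices $\bar A$ and $L$ are otherwise arbitrary, and an example shows that the interval of unimodality is of the best possible order. The same theorem describes the solution up to an error $O(\delta^2)$. (That noise-induced nonconvexity can be harmless is known for the corrected lasso [18].) In section 4 we verify the hypotheses for Gaussian noise of level $\sigma$.

Section 5 contains the optimality result. Suppose that $m\ge n$, that $\bar x$ lies in a Sobolev ellipsoid of order $p>1/2$ and has norm close to $B$, and that $\bar A^T\bar A$ is relatively close to $\operatorname{diag}(s_i^2)$, where $s_i$ decays at least polynomially. As the effective dimension grows while remaining much smaller than $n$, the minimax squared error (truncated at 1) is asymptotic to Pinsker's risk [21] for the variances
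$$(1+B^2)\left(\frac{\sigma^2}{s_i^2}+\frac{\sigma^4m}{s_i^4}\right),$$
and TRTLS attains it to within any factor $1+\epsilon$. Finally, in section 6 we state the resulting algorithm and show that regularized LS fails once $\sigma^2m$ is of order one, whereas the barrier for TRTLS, and for every other method, is $\sigma^4m$ of order one.

The constants in sections 3 and 4 are not optimized, so the results explain the experiments of [2] only qualitatively. We do not treat random instances for which $\delta$ is of order one. The optimal $L$ and $\rho$ are chosen a priori from the parameters of the class.

## 2. A comparison inequality.

We write $\Omega=L^TL$ and recall two facts from [2, Theorem 4.1 and Corollary 4.1]. The function $\mathcal G$ is continuous on $[1,\infty)$. If $\alpha>1$ and $x$ attains the minimum in (2) (a *TRS solution at* $\alpha$), then there is a $\lambda$ such that
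$$(Q_\alpha-\lambda I)x=\alpha^{-1}A^Tb,\qquad Q_\alpha-\lambda I\succeq0,\qquad\text{where } Q_\alpha=\alpha^{-1}A^TA+\rho\Omega. \tag{3}$$
Set $\Delta(x)=\lambda-r(x)/\alpha$. This is the quantity whose sign drives the bisection in [2]. By (3),
$$\nabla\mathcal H(x)=2\Delta(x)\,x. \tag{4}$$
We assume neither uniqueness of $x$ nor differentiability of $\mathcal G$.

LEMMA 2.1. *Let $x^*$ be a stationary point of $\mathcal H$, with $\alpha_*=\alpha(x^*)$ and $r_*=r(x^*)$. Let $x$ be a TRS solution at $\alpha>1$, and put $d=x-x^*$ and $\psi=\|Lx\|^2-\|Lx^*\|^2$. Then $\alpha^2(\alpha-\alpha_*)\Delta(x)\ge\Gamma$, where*
$$\Gamma=\alpha_*d^T(A^TA-r_*I)d+\rho\alpha_*^2\|Ld\|^2+\rho\psi(\alpha^2-\alpha_*^2) \tag{5}$$
$$\phantom{\Gamma}=\alpha_*d^T(A^TA-r_*I)d+\rho\alpha^2\|Ld\|^2+2\rho(Lx^*)^T(Ld)(\alpha^2-\alpha_*^2). \tag{6}$$

*Proof.* By (3), the point $x$ minimizes $y\mapsto\|Ay-b\|^2/\alpha+\rho\|Ly\|^2-\lambda\alpha(y)$. (This Lagrangian bound is also the starting point of [22].) Comparing its values at $x$ and $x^*$ gives
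$$(\alpha-\alpha_*)\Delta(x)\ge\frac{\alpha_*}{\alpha}\,(r(x)-r_*)+\rho\psi .$$
Since $\nabla\mathcal H(x^*)=0$, the quadratic $y\mapsto\|Ay-b\|^2-r_*\alpha(y)+\rho\alpha_*\|Ly\|^2$ is stationary at $x^*$. Hence
$$\alpha(r(x)-r_*)+\rho\alpha_*\psi=d^T(A^TA-r_*I+\rho\alpha_*\Omega)d .$$
Eliminating $r(x)-r_*$ yields (5). Substituting $\psi=\|Ld\|^2+2(Lx^*)^T(Ld)$ yields (6). □

LEMMA 2.2. *Let $1\le\alpha_*\le\alpha_{\max}$. Suppose that $(\alpha-\alpha_*)\Delta(x)>0$ for every TRS solution $x$ at every $\alpha\in(1,\alpha_{\max}]$ other than $\alpha_*$. Then $\mathcal G$ is strictly decreasing on $[1,\alpha_*]$ and strictly increasing on $[\alpha_*,\alpha_{\max}]$.*

*Proof.* By (4), the derivative of $t\mapsto\mathcal H(tx)$ at $t=1$ is $2\Delta(x)\|x\|^2$. Thus, if $\alpha>\alpha_*$, then $\mathcal G(\alpha')<\mathcal G(\alpha)$ for $\alpha'$ slightly below $\alpha$. On any closed subinterval of $[\alpha_*,\alpha_{\max}]$, the continuous function $\mathcal G$ can therefore attain its minimum only at the left endpoint. So it is strictly increasing there. The same argument applies on $(1,\alpha_*]$, and continuity covers the point $1$. □

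## 3. Unimodality of $\mathcal G$.

This section is deterministic. Fix $\bar A$ and $\bar x$, and put
$$T=\bar A^T\bar A,\qquad K=T+\rho\Omega,\qquad \bar\alpha=\alpha(\bar x),\qquad \bar r=r(\bar x).$$
Let $\kappa>0$ be any number with $K\succeq\kappa I$, and set $\delta=\sqrt{\rho/\kappa}$. With $\|h\|_K^2=h^TKh$ we have
$$\sqrt\rho\,\|Lh\|\le\|h\|_K,\qquad \sqrt\rho\,\|h\|\le\delta\|h\|_K. \tag{7}$$
The noise enters through
$$g=A^T(A\bar x-b)-\bar r\bar x,\qquad D=A^TA-T-\bar rI .$$
We assume that, for some $M\ge1$,
$$\|\bar x\|\le M,\qquad\|L\bar x\|\le M, \tag{8}$$
$$\|K^{-1/2}g\|\le M\sqrt\rho,\qquad \|K^{-1/2}DK^{-1/2}\|\le M\delta. \tag{9}$$

THEOREM 3.1. *For every $M\ge1$ there are $\delta_0,c,C>0$, depending only on $M$, such that (8), (9), and $\delta\le\delta_0$ imply the following.*

(i) *$\mathcal H$ has a unique global minimizer $x^*$. It satisfies $\alpha_*=\alpha(x^*)\le C$, $\|x^*-\bar x\|\le C\delta$, and*
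$$\big\|x^*-\bar x+(T+\rho\bar\alpha\Omega)^{-1}(g+\rho\bar\alpha\Omega\bar x)\big\|\le C\delta^2. \tag{10}$$

(ii) *Let $\alpha_{\max}=c/\delta^2$. Then $2\alpha_*\le\alpha_{\max}$, the function $\mathcal G$ is strictly unimodal on $[1,\alpha_{\max}]$, and every TRS solution $x$ at $\alpha\in(1,\alpha_{\max}]$ satisfies*
$$\alpha^2(\alpha-\alpha_*)\Delta(x)\ge\tfrac14\|x-x^*\|_K^2. \tag{11}$$

(iii) *If $\lambda_{\min}(\Omega)\ge C\delta^2$, and in particular if $\Omega\succeq I$, then (11) holds for all $\alpha>1$ and $\mathcal G$ is strictly unimodal on $[1,\infty)$.*

*Proof.* Below, $C$ denotes various constants that depend only on $M$, and $\delta_0$ is decreased as needed. For $h=x-\bar x$ we have the identity
$$\alpha(x)(r(x)-\bar r)=2g^Th+h^T(T+D)h. \tag{12}$$

Suppose that $\mathcal H(x)\le\mathcal H(\bar x)$. Put $\alpha=\alpha(x)$ and $|h|^2=h^T(T+\rho\alpha\Omega)h$, so that $|h|\ge\|h\|_K$. Multiplying $\mathcal H(x)-\mathcal H(\bar x)\le0$ by $\alpha$ and using (12), we obtain
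$$|h|^2+h^TDh\le-2g^Th-2\rho\alpha(L\bar x)^T(Lh)\le4M\sqrt{\rho\alpha}\,|h| .$$
If $M\delta\le1/2$, then $|h|\le8M\sqrt{\rho\alpha}$. Therefore $\|Lh\|\le8M$ and $\|h\|\le8M\delta\sqrt\alpha$. It follows that $\alpha\le1+2M^2+128M^2\delta^2\alpha$, so $\alpha\le2+4M^2$ for small $\delta_0$.

The sublevel set is thus compact, and a global minimizer exists. For any global minimizer $x^*$, with $h=x^*-\bar x$ and $\tau=r_*-\bar r$, these bounds and (12) give
$$\alpha_*\le C,\quad\|Lx^*\|\le9M,\quad\|h\|_K\le C\sqrt\rho,\quad\|h\|\le C\delta,\quad|\tau|\le C\rho. \tag{13}$$

The equation $\nabla\mathcal H(x^*)=0$ can be written as
$$(T+\rho\bar\alpha\Omega)h+g+\rho\bar\alpha\Omega\bar x=-Dh+\tau x^*-\rho(\alpha_*-\bar\alpha)\Omega x^* .$$
We have $|\alpha_*-\bar\alpha|\le C\delta$ and $\|K^{-1/2}L^T\|\le\rho^{-1/2}$. By (9) and (13), each of the three terms on the right has norm at most $C\delta\sqrt\rho$ after multiplication by $K^{-1/2}$. Since $T+\rho\bar\alpha\Omega\succeq K\succeq\kappa I$, this proves (10).

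To prove (ii), note that (9) and (13) give
$$Z\equiv\alpha_*(A^TA-r_*I)+\rho\Omega=\alpha_*T+\rho\Omega+\alpha_*(D-\tau I)\succeq(1-C\delta)K\succeq\tfrac12K .$$
Let $x$ be a TRS solution at $\alpha$, and let $d,\psi,\Gamma$ be as in Lemma 2.1. There are two cases.

*Case 1: $\alpha\le\alpha_*$ or $\|d\|\le1$.* Then $\|x\|\le C$, so $|\alpha^2-\alpha_*^2|\le C\|d\|$. By (6) and (7),
$$\Gamma\ge d^TZd-C\rho\|Ld\|\,\|d\|\ge(\tfrac12-C\delta)\|d\|_K^2\ge\tfrac14\|d\|_K^2 .$$

*Case 2: $\alpha>\alpha_*$ and $\|d\|>1$.* By (5), $\Gamma\ge d^TZd+\rho\psi(\alpha^2-\alpha_*^2)$. If $\psi\ge0$, then $\Gamma\ge\frac12\|d\|_K^2$. Otherwise we use $\psi\ge-81M^2$ and $\alpha\le C\|d\|^2$ to get
$$\Gamma\ge\tfrac12\|d\|_K^2-C\rho\alpha\|d\|^2\ge(\tfrac12-C\delta^2\alpha)\|d\|_K^2 .$$
This is at least $\frac14\|d\|_K^2$ for $\alpha\le c/\delta^2$, if $c$ is small enough.

Having fixed $c$, decrease $\delta_0$ so that $c/\delta_0^2\ge2(2+4M^2)$. This proves (11), and unimodality follows from Lemma 2.2. By (13), every global minimizer lies in the range of (ii), so it has $\alpha=\alpha_*$. It equals $x^*$, by (11) if $\alpha_*>1$ and trivially if $\alpha_*=1$. This completes (i) and (ii).

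For (iii), let $\alpha>\alpha_{\max}$. Then $\|Lx\|^2\ge\lambda_{\min}(\Omega)\,c/(2\delta^2)$, which is at least $81M^2$ if the constant in (iii) is large. Hence $\psi\ge0$, and the restriction on $\alpha$ in Case 2 is not needed. □

*Remarks.*

1. The theorem covers the classical model of bounded noise. Let $A=\bar A+E$ and $b=\bar A\bar x+e$, where $\|E\|+\|e\|\le\sqrt\rho$, and assume (8) and $\delta\le1$. Then $\|A\bar x-b\|\le C\sqrt\rho$ and $\bar r\le C\rho$. Since $\|\bar AK^{-1/2}\|\le1$, condition (9) holds with a larger $M$.

2. Take $\kappa=\lambda_{\min}(K)$. Then $K$ and $\delta$ are nondecreasing in $\rho$, so (9) persists when $\rho$ is increased. The conclusions thus hold simultaneously for all larger $\rho$ with $\delta\le\delta_0$.

*Example.* The orders of $\delta$ in (ii) and (iii) cannot be improved, even for exact data. Let $A=\bar A=I_2$, $b=\bar x=(0,2)^T$, and $\Omega=\operatorname{diag}(\rho/32,1)$, with $\rho$ small. We may take $M=2$, $\kappa=1$, and $\delta^2=\rho$. With $\rho'=\rho(1-\rho/32)$ and $\alpha=\alpha(x)$,
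$$\mathcal H(x)=1+\frac{3-4x_2}{\alpha}+\rho'x_2^2+\frac{\rho^2}{32}(\alpha-1).$$
For $\alpha\ge3/\rho$ the minimum in (2) is attained at $x_2=2/(\rho'\alpha)$, so
$$\mathcal G(\alpha)=1+\frac3\alpha-\frac4{\rho'\alpha^2}+\frac{\rho^2}{32}(\alpha-1).$$
Then $\mathcal G'(4/\rho)<0$, although $\alpha_*$ stays bounded as $\rho\to0$. Hence $\mathcal G$ is not unimodal on $[1,4/\delta^2]$, while $\lambda_{\min}(\Omega)=\delta^2/32$. □

## 4. The case of Gaussian noise.

From now on,
$$A=\bar A+\sigma E,\qquad b=\bar A\bar x+\sigma e, \tag{14}$$
where the entries of $E$ and $e$ are independent standard normal variables. The norm of $\sigma E$ is of order $\sigma(\sqrt m+\sqrt n)$, which may be far too large for Remark 1. Condition (9) can still hold, because subtracting $\bar rI$ cancels the leading part of $\sigma^2E^TE$.

THEOREM 4.1. *For every $M\ge1$ there are $\delta_1,C>0$, depending only on $M$, with the following property. Suppose that (8) holds, that $\delta\le\delta_1$, and that some $t\ge1$ satisfies*
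$$\operatorname{tr}\big((T+\kappa I)K^{-1}\big)\le t,\qquad \sigma^2t\Big(1+\frac{\sigma^2m}{\kappa}\Big)\le M\rho. \tag{15}$$
*Then, with probability at least $1-Ce^{-t/2}$, condition (9) holds with $C$ in place of $M$, and so do the conclusions of Theorem 3.1. Moreover,*
$$\mathbb Eg=0,\qquad\mathbb Egg^T=\sigma^2\bar\alpha\,(T+\sigma^2mP),\qquad P=I-\bar x\bar x^T/\bar\alpha. \tag{16}$$

*Proof.* The vector $\xi=(E\bar x-e)/\sqrt{\bar\alpha}$ is standard normal. The matrix $E'=E-\xi\bar x^T/\sqrt{\bar\alpha}$ is independent of $\xi$ and has independent $N(0,P)$ rows. Since $A\bar x-b=\sigma\sqrt{\bar\alpha}\,\xi$, we have $\bar r=\sigma^2\|\xi\|^2$ and
$$g=\sigma\sqrt{\bar\alpha}\,(\bar A+\sigma E')^T\xi,\qquad D=\sigma(\bar A^TE+E^T\bar A)+\sigma^2(E^TE-mI)-\sigma^2(\|\xi\|^2-m)I .$$
This gives (16).

We use three standard bounds, each of which fails with probability at most $e^{-t/2}$.

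- For a standard normal vector $\zeta$ and a fixed matrix $X$, $\|X\zeta\|\le\|X\|_F+\sqrt t\,\|X\|$.
- For fixed $X$ and $Y$, $\|XEY\|\le\|X\|_F\|Y\|+\|X\|\|Y\|_F+\sqrt t\,\|X\|\|Y\|$. This is the Chevet–Gordon inequality [14] combined with Gaussian concentration.
- If $z_1,\dots,z_m$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le\gamma$ and $\operatorname{tr}\Sigma\le\gamma t$, then $\|\sum_iz_iz_i^T-m\Sigma\|\le C\gamma(\sqrt{mt}+t)$; see [16].

Let $W=K^{-1/2}$. Then $\|\bar AW\|\le1$ and $\|W\|^2\le1/\kappa$, and (15) gives $\|\bar AW\|_F^2\le t$ and $\|W\|_F^2\le t/\kappa$. Given $\xi$, the vector $E'^T\xi$ has the law $N(0,\|\xi\|^2P)$. Therefore, with the stated probability,
$$\|W\bar A^T\xi\|\le2\sqrt t,\qquad\|WE'^T\xi\|\le2\|\xi\|\sqrt{t/\kappa},\qquad\|W\bar A^TEW\|\le3\sqrt{t/\kappa},$$
$$\big|\|\xi\|^2-m\big|\le C(\sqrt{mt}+t),\qquad\|W(E^TE-mI)W\|\le C(\sqrt{mt}+t)/\kappa .$$
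By (15), $\sigma^2t\le M\rho$ and $\sigma^4mt/\kappa\le M\rho$. For $\delta\le1$ we conclude that
$$\|Wg\|^2\le C\Big(\sigma^2t+\frac{\sigma^4(m+t)t}{\kappa}\Big)\le C\rho,\qquad \|WDW\|\le C\Big(\sigma\sqrt{\frac t\kappa}+\frac{\sigma^2(\sqrt{mt}+t)}{\kappa}\Big)\le C\delta .$$
Now apply Theorem 3.1. □

## 5. The exact minimax risk.

### 5.1. Statement of the result.

In this section coordinates are indexed by $i=0,\dots,n-1$, and $m\ge n$. Fix $p>1/2$, $R>0$, and $B\ge0$, and put $\alpha_B=1+B^2$. Let $S=\operatorname{diag}(s_i)$, where $s_0\ge\dots\ge s_{n-1}>0$. For $\eta>0$, let $\mathcal P_\eta$ be the set of pairs $(\bar A,\bar x)$ such that
$$(1+\eta)^{-1}S^2\preceq\bar A^T\bar A\preceq(1+\eta)S^2,\qquad\sum_ii^{2p}\bar x_i^2\le R^2,\qquad\big|\|\bar x\|-B\big|\le\eta .$$
For large $\eta$ this is the usual two-sided link condition together with a smoothness condition. Nothing is assumed about the left singular vectors of $\bar A$. The risk of an estimator $\hat x=\hat x(A,b)$ in model (14) is
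$$\mathcal R_\eta(\hat x)=\sup_{\mathcal P_\eta}\ \mathbb E\min\{\|\hat x-\bar x\|^2,1\}.$$

Define
$$v_i=\alpha_B\Big(\frac{\sigma^2}{s_i^2}+\frac{\sigma^4m}{s_i^4}\Big),\qquad w_i=\big(1-(i/k)^p\big)_+,\qquad\Phi=\sum_iv_iw_i,$$
where the *effective dimension* $k>1$ is the unique solution of
$$\sum_iv_iw_i\,(i/k)^p=R^2k^{-2p}. \tag{17}$$
These are Pinsker's weights and risk [21] for the variances $v_i$. We consider any sequence of problems along which
$$k\to\infty,\qquad n/k\to\infty. \tag{18}$$
Here $m,n,\sigma$, and $S$ may all vary. If the $s_i$ come from a fixed infinite sequence, then $k\to\infty$ is equivalent to $\sigma^4m\to0$.

THEOREM 5.1. *Assume (18).*

(i) *For every $\epsilon_0>0$ there is an $\eta>0$, and there are diagonal matrices $L$ with $L^TL\succeq I$ and parameters $\rho$, such that the TRTLS solution satisfies $\limsup\mathcal R_\eta(x^*)/\Phi\le1+\epsilon_0$.*

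(ii) *For every fixed $\eta>0$, the choice $L^TL=\operatorname{diag}(1+i^{2p})$, $\rho=s_{\lfloor k/2\rfloor}^2k^{-2p}/\alpha_B$ gives $\mathcal R_\eta(x^*)=O(\Phi)$.*

*In both cases $\mathcal G$ is strictly unimodal on $[1,\infty)$ with probability at least $1-Ce^{-ck}$, uniformly over $\mathcal P_\eta$, for some constants $c,C>0$.*

(iii) *If $(i+1)^as_i$ is nonincreasing for some fixed $a>0$, then for every $\eta>0$*
$$\liminf\ \inf_{\hat x}\ \mathcal R_\eta(\hat x)/\Phi\ \ge\ 1,$$
*where the infimum is over all estimators. Without the decay assumption, the lower limit is at least $1/3$.*

The decay assumption allows both mildly and severely ill-posed problems.

We first record some consequences of (17). Since $1-w_i=(i/k)^p$ whenever $w_i>0$,
$$\Phi=R^2k^{-2p}+\sum_iv_iw_i^2. \tag{19}$$
Fix $\epsilon\in(0,1/2]$ and let $j=\lfloor(1-\epsilon)k\rfloor$. The $v_i$ are nondecreasing. Keeping only the terms $j\le i\le(1-\epsilon/2)k$ in (17), we find for large $k$ that
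$$v_j\le C_\epsilon k^{-2p-1}, \tag{20}$$
where $C_\epsilon$ depends only on $\epsilon,p,R$. Apply (20) with $\epsilon=1/2$ to the terms $i<k/2$ of $\Phi$, and apply (17) to the others. Together with (19), this shows that $\Phi$ is of exact order $k^{-2p}$.

### 5.2. The upper bound.

Fix $N\ge1$ and put $\rho=s_j^2k^{-2p}/\alpha_B$. Consider any $L=\operatorname{diag}(l_i)$ such that
$$1\le l_i^2\le1+Ni^{2p}\quad\text{for all }i,\qquad l_i^2\ge i^{2p}\quad\text{for }i>j. \tag{21}$$
In this subsection $c$ and $C$ may depend on $p,R,B,\epsilon,N$, and an upper bound for $\eta$.

We check the hypotheses of Theorem 4.1. Condition (8) follows from the definition of $\mathcal P_\eta$. Next,
$$K\succeq c\,(S^2+\rho\Omega)\succeq c\,s_j^2\operatorname{diag}\big(\max\{1,(i/k)^{2p}\}\big),$$
with different constants $c$. So we may take $\kappa=cs_j^2$, and then $\delta$ is of order $k^{-p}$. Since $2p>1$,
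$$\operatorname{tr}\big((T+\kappa I)K^{-1}\big)\le C\sum_i\min\{1,(k/i)^{2p}\}\le Ck\equiv t .$$
By (20), $\sigma^2t(1+\sigma^2m/\kappa)\le Cks_j^2v_j\le C\rho$.

Theorem 4.1 now shows that, outside an event of probability $Ce^{-ck}$, the function $\mathcal G$ is strictly unimodal on $[1,\infty)$ and $\|x^*-\bar x\|\le Ck^{-p}$. Taking $\epsilon=1/2$ and $N=1$ proves (ii).

To prove (i), let $\eta\le1$ and choose $l_i^2=1+\omega_i/(\rho\alpha_B)$, where
$$\omega_i=\begin{cases}\min\{s_i^2(1-w_i)/w_i,\ Ns_j^2(i/k)^{2p}\},&i\le j,\\ Ns_j^2(i/k)^{2p},&i>j.\end{cases} \tag{22}$$
This choice satisfies (21). Let $K_1=T+\rho\bar\alpha\Omega$ and $K_2=S^2+\rho\alpha_B\Omega$. Both are comparable to $K$, and $-C\eta K_2\preceq K_1-K_2\preceq C\eta K_2$. Hence, for every $y$,
$$\|K_1^{-1}y-K_2^{-1}y\|=\|K_1^{-1}(K_2-K_1)K_2^{-1}y\|\le C\eta\kappa^{-1/2}\|K^{-1/2}y\| .$$
Apply this to $y=g+\rho\bar\alpha\Omega\bar x$, for which $\|K^{-1/2}y\|\le C\sqrt\rho$ by (8) and (9). Use also $\rho\bar\alpha\Omega=\rho\bar\alpha I+(\bar\alpha/\alpha_B)\operatorname{diag}(\omega_i)$ and $|\bar\alpha-\alpha_B|\le C\eta$. Outside the exceptional event, (10) becomes
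$$\|x^*-\bar x+K_2^{-1}g+\beta\|\le C(\eta+k^{-p})k^{-p},\qquad\beta_i=\frac{\omega_i\bar x_i}{s_i^2+\rho\alpha_B+\omega_i}. \tag{23}$$

*The bias.* The coefficient of $\bar x_i$ in $\beta_i$ is at most $1-w_i=(i/k)^p$ for $i\le j$. For $i>j$ it is at most $1\le(1-\epsilon)^{-p}(i/k)^p$. Thus
$$\|\beta\|^2\le(1-\epsilon)^{-2p}R^2k^{-2p}. \tag{24}$$

*The variance.* By (16), $\mathbb E\|K_2^{-1}g\|^2\le(1+C\eta)\sum_iv_i\tilde w_i^2$, where $\tilde w_i=s_i^2/(s_i^2+\omega_i)$. We split the indices into four groups.

1. The indices $i<\epsilon k$ contribute at most $(\epsilon k+1)v_{\lfloor k/2\rfloor}\le C_0\epsilon k^{-2p}$ for large $k$, where $C_0$ depends only on $p$ and $R$.

2. If $\epsilon k\le i\le j$ and the first term in (22) is the minimum, then $\tilde w_i=w_i$.

3. If $\epsilon k\le i\le j$ and the second term is the minimum, then $s_i^2\ge Ns_j^2(i/k)^pw_i\ge Nc_\epsilon s_j^2$, where $c_\epsilon=\epsilon^p(1-(1-\epsilon)^p)$. For $N\ge1/c_\epsilon$ this gives $v_i\le v_j/(Nc_\epsilon)$.

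4. If $i>j$, then $v_i\tilde w_i^2\le\alpha_B\sigma^2(s_j^2+\sigma^2m)/\omega_i^2=v_jN^{-2}(k/i)^{4p}$.

By (20), the last two groups contribute at most $C'_\epsilon k^{-2p}/N$, with $C'_\epsilon$ independent of $N$. Therefore
$$\sum_iv_i\tilde w_i^2\le\sum_iv_iw_i^2+(C_0\epsilon+C'_\epsilon/N)k^{-2p}. \tag{25}$$

Since $\mathbb Eg=0$, we have $\mathbb E\|K_2^{-1}g+\beta\|^2=\mathbb E\|K_2^{-1}g\|^2+\|\beta\|^2$. The exceptional event adds at most $Ce^{-ck}=o(\Phi)$ to the risk. Now choose $\epsilon$ small, then $N$ large, and then $\eta$ small. Part (i) follows from (19) and (23)–(25). □

### 5.3. Estimating one column of a random orthonormal frame.

The term $\sigma^4m/s_i^4$ is the price of not knowing the left singular vectors. The next lemma measures how well one of them can be recovered, even when the matrix is square. Its first step is a Schwinger–Dyson identity of the kind used in [6].

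LEMMA 5.1. *Let $U=(u_1,\dots,u_\nu)$ be uniformly distributed over the $\mu\times\nu$ matrices with orthonormal columns. Let $Y=U\operatorname{diag}(d_l)+\sigma E$, where $E$ is an independent standard normal matrix, $d_1>0$, and $0\le d_l\le d'$ for $l\ge2$. Then $\hat u=\mathbb E[u_1\mid Y]$ satisfies*
$$\mathbb E\|\hat u\|^2\le\frac{d_1^2+2d'^2}{d_1^2+\sigma^2(\mu-1)} .$$

*Proof.* Let $\Psi=\sigma^{-2}Y\operatorname{diag}(d_l)$. Its columns are $\Psi_l=\sigma^{-2}d_l^2u_l+\sigma^{-1}d_lE_l$. Given $Y$, the density of $U$ is proportional to $\exp\operatorname{tr}(\Psi^TU)$.

For skew-symmetric $X$, the uniform measure is invariant under $U\mapsto e^{tX}U$. Differentiating at $t=0$ gives
$$\mathbb E\big[Xu_1+\operatorname{tr}(\Psi^TXU)\,u_1\mid Y\big]=0 .$$
Let the only nonzero entries of $X$ be $X_{ii'}=1$ and $X_{i'i}=-1$. Then $\operatorname{tr}(\Psi^TXU)=(U\Psi^T)_{i'i}-(U\Psi^T)_{ii'}$. Take coordinate $i'$ of the last equation and sum over $i'\ne i$. The result is coordinate $i$ of
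$$(\mu-1)\hat u=\Psi_1-\mathbb E[U\Psi^Tu_1\mid Y]. \tag{26}$$

Put $\gamma=\mathbb E\|\hat u\|^2=\mathbb E\,\hat u^Tu_1$, and note that $\mathbb E\,\hat u^T\Psi_1=\mathbb E\,u_1^T\Psi_1=d_1^2/\sigma^2$. Multiplying (26) by $\hat u^T$ and taking expectations, we obtain
$$(\mu-1)\gamma=\frac{d_1^2}{\sigma^2}(1-\gamma)-\frac1\sigma\sum_ld_l\,\mathbb E\big[(\hat u^Tu_l)(E_l^Tu_1)\big].$$
The Jacobian of $\hat u$ with respect to $E_l$ is $\sigma^{-1}d_l\Sigma_l$, where $\Sigma_l=\operatorname{Cov}(u_1,u_l\mid Y)$. Gaussian integration by parts therefore gives
$$\sigma^2(\mu-1)\gamma=d_1^2(1-\gamma)-\sum_ld_l^2\,\mathbb E\big[u_l^T\Sigma_lu_1\big]. \tag{27}$$

The term $l=1$ of the sum is nonnegative, since $\Sigma_1\succeq0$. Let $U'$ and $U''$ be independent draws from the conditional law of $U$ given $Y$. Then $u_l^T\Sigma_lu_1$ is the average of $(u_l^Tu_1')\,(u_l'-u_l'')^Tu_1$ over $U'$ and $U''$. The Cauchy–Schwarz and Bessel inequalities give $\sum_l|u_l^T\Sigma_lu_1|\le2$. Hence the right-hand side of (27) is at most $d_1^2(1-\gamma)+2d'^2$. □

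### 5.4. The lower bound.

We prove (iii) with the van Trees inequality [10], following the route to Pinsker's bound taken in [4]. The inequality states the following. Let a scalar parameter have a compactly supported $C^1$ prior density with Fisher information $I_0$, and let the model be smooth with Fisher information at most $J$. Then every estimator has Bayes mean squared error at least $1/(I_0+J)$.

*The prior on $\bar x$.* Fix $\epsilon\in(0,1/2]$, let $j$ be as in (20), and let $\mathcal J=\{i:k\le i\le(1+\epsilon)k\}$. Put $R_1^2=k^p\sum_{i>j}v_iw_ii^p$ and
$$\theta_i^2=\begin{cases}v_iw_i(k/i)^p,&1\le i\le j,\\ R_1^2/(|\mathcal J|\,i^{2p}),&i\in\mathcal J,\\0,&\text{otherwise}.\end{cases}$$
By (17) and (20),
$$\sum_ii^{2p}\theta_i^2=R^2,\qquad\max_ii^{2p}\theta_i^2=O(1/k),\qquad\sum_i\theta_i^2=O(k^{-p}). \tag{28}$$

For $1\le i\le j$ we have $(\theta_i^{-2}+v_i^{-1})^{-1}=v_iw_i$. For $i\in\mathcal J$, monotonicity of the $v_i$ gives
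$$R_1^2\le(\epsilon k+1)\,v_i\,(1-(1-\epsilon)^p)\,k^{2p}.$$
Hence $\theta_i^2\le\gamma_\epsilon v_i$ for large $k$, where $\gamma_\epsilon=2(1-(1-\epsilon)^p)$. Moreover,
$$\sum_{i\in\mathcal J}\theta_i^2\ge(1+\epsilon)^{-2p}R_1^2k^{-2p}\ge(1+\epsilon)^{-2p}(1-\epsilon)^p\sum_{i>j}v_iw_i .$$
Consequently,
$$\sum_{i:\theta_i>0}(\theta_i^{-2}+v_i^{-1})^{-1}\ge\frac{(1-\epsilon)^p}{(1+\epsilon)^{2p}(1+\gamma_\epsilon)}\,(\Phi-v_0), \tag{29}$$
and $v_0=o(\Phi)$ by (20).

Choose a compactly supported $C^1$ density with second moment less than 1 and Fisher information at most $1+\epsilon$. A smooth truncation of a normal density of variance slightly below 1 will do. Let $\zeta_i$ be independent with this density, and set $\bar x_0=B$ and $\bar x_i=\theta_i\zeta_i$ for $i\ge1$. By (28), $\sum_{i\ge1}\bar x_i^2\to0$ uniformly. By Hoeffding's inequality, $\sum_ii^{2p}\bar x_i^2\le R^2$ except with probability $e^{-ck}$.

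*The prior on $\bar A$.* Let $U=(u_0,\dots,u_{n-1})$ be an independent, uniformly distributed $m\times n$ matrix with orthonormal columns. Put
$$\varphi_i=\arctan(\bar x_i/\sqrt{\alpha_B}),\qquad y=\sum_{i\ge1}s_i\sin\varphi_i\,u_i,$$
and let the columns of $\bar A$ be
$$\bar a_0=s_0u_0-\frac{B}{\sqrt{\alpha_B}}\,y,\qquad\bar a_i=s_i\cos\varphi_i\,u_i\quad(i\ge1).$$
Since $s_i\le s_0$, we have $\|\bar AS^{-1}-U\|\to0$ uniformly. So for large $k$ the pair $(\bar A,\bar x)$ lies in $\mathcal P_\eta$, except with probability $e^{-ck}$.

We have $\bar A\bar x=B\bar a_0+\sqrt{\alpha_B}\,y$. Replace the observed columns $a_0$ and $b$ by
$$a_0'=(a_0+Bb)/\sqrt{\alpha_B},\qquad b'=(b-Ba_0)/\sqrt{\alpha_B}.$$
This rotation preserves the law of the noise, and the two new columns have means $\sqrt{\alpha_B}\,s_0u_0$ and $y$.

*The Fisher information.* Let $q=\lceil\sqrt{kn}\rceil$, so that $q/k\to\infty$ and $q/n\to0$. Fix $i$ with $\theta_i>0$. Reveal to the estimator all $\bar x_l$ with $l\ne i$, and all $u_l$ with $l<q$ and $l\ne i$. This can only reduce the Bayes risk.

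Let $V$ be the orthogonal complement of the revealed vectors, of dimension $m-q+1$. The vectors $u_i,u_q,\dots,u_{n-1}$ form a uniformly distributed frame in $V$. The only informative data are the projections onto $V$ of $a_i$, $b'$, and $a_q,\dots,a_{n-1}$. Their means are
$$s_i\cos\varphi_i\,u_i,\qquad s_i\sin\varphi_i\,u_i,\qquad s_qu_q,\ \dots,\ s_{n-1}u_{n-1}.$$

Call the first two projections $Y_1$ and $Y_2$, and put
$$Y_\parallel=\cos\varphi_i\,Y_1+\sin\varphi_i\,Y_2,\qquad Y_\perp=-\sin\varphi_i\,Y_1+\cos\varphi_i\,Y_2 .$$
Then $Y_\parallel$ has mean $s_iu_i$, while $Y_\perp$ is $N(0,\sigma^2I)$ and independent of everything else. Since $\partial Y_\parallel/\partial\varphi_i=Y_\perp$, the score for $\varphi_i$ is $\sigma^{-2}s_i\hat u^TY_\perp$. Here $\hat u$ is the conditional mean of $u_i$ given $Y_\parallel$ and the projections of $a_q,\dots,a_{n-1}$.

The information about $\varphi_i$ is thus $\sigma^{-2}s_i^2\,\mathbb E\|\hat u\|^2$. By Lemma 5.1 and $|d\varphi_i/d\bar x_i|^2\le1/\alpha_B$, the information about $\bar x_i$ is at most
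$$J_i=\frac{s_i^2(s_i^2+2s_q^2)}{\alpha_B\sigma^2(s_i^2+\sigma^2(m-q))}\le\Big(1+\frac{2s_q^2}{s_i^2}\Big)\frac{m}{m-q}\cdot\frac1{v_i}. \tag{30}$$
Under the decay assumption, $s_q/s_i\le((i+1)/(q+1))^a\to0$, so $J_i\le(1+o(1))/v_i$ uniformly in $i$. In general, $J_i\le(3+o(1))/v_i$.

*Conclusion.* Given $\hat x$, let $\tilde x$ be its projection onto the smallest box containing the support of the prior of $\bar x$. The diameter of this box tends to zero, so $\|\tilde x-\bar x\|^2\le\min\{\|\hat x-\bar x\|^2,1\}$ for large $k$. Applying the van Trees inequality to each coordinate, we obtain
$$\mathcal R_\eta(\hat x)\ge\mathbb E\|\tilde x-\bar x\|^2-e^{-ck}\ge\sum_{i:\theta_i>0}\frac1{(1+\epsilon)\theta_i^{-2}+J_i}-e^{-ck}.$$
Combine this with (29) and (30), and let $\epsilon\to0$. This proves (iii). □

*Remark.* Suppose that $s_1$ is fixed, $n\ge3$, and $\sigma^4m$ is bounded away from zero. Use the same construction with $q=2$, a small constant $\theta_1$, and all other $\theta_i=0$. Then $J_1\le9s_1^4/(\sigma^4m)$ is bounded, so no estimator is uniformly consistent over $\mathcal P_\eta$.

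## 6. Implementation and example.

### 6.1. An algorithm for the TRTLS problem.

When part (iii) of Theorem 3.1 applies, the bisection of [2] is correct on any initial interval that contains $\alpha_*$. For singular $L$, a large initial interval may extend beyond $\alpha_{\max}$. The following variant avoids this by searching upward from $\alpha=1$. We write $x(\alpha)$ for any TRS solution at $\alpha$.

ALGORITHM TRTLSD.

**Input:** $A,b,L,\rho$, and a tolerance $\epsilon\in(0,1)$.

1. Set $\alpha_-\leftarrow1$ and $\alpha_+\leftarrow2$.
2. While $\Delta(x(\alpha_+))<0$, set $\alpha_-\leftarrow\alpha_+$ and $\alpha_+\leftarrow2\alpha_+$.
3. While $\alpha_+-\alpha_->\epsilon$, set $\alpha\leftarrow(\alpha_-+\alpha_+)/2$. If $\Delta(x(\alpha))<0$, set $\alpha_-\leftarrow\alpha$; otherwise set $\alpha_+\leftarrow\alpha$.

**Output:** $x=x(\alpha_+)$.

COROLLARY 6.1. *Under the hypotheses of Theorem 3.1, the algorithm solves $O(\log(2/\epsilon))$ subproblems, with a constant depending only on $M$. It ends with $\alpha_-\le\alpha_*\le\alpha_+$ and $\|x-x^*\|_K^2\le4\alpha_+^2\,\epsilon\,\Delta(x)$.*

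*Proof.* By (4) and (11), for $\alpha\in(1,\alpha_{\max}]$ we have $\Delta(x(\alpha))<0$ exactly when $\alpha<\alpha_*$. So step 2 stops with $\alpha_*\le\alpha_+\le2\alpha_*\le\alpha_{\max}$, and step 3 keeps $\alpha_*$ in the bracket. The count follows from $\alpha_*\le C$, and the error bound from (11). □

### 6.2. Comparison with regularized least squares.

Let $\chi(x)=(Ax)^T(Ax-b)$. Suppose that $x$ minimizes $\|Ax-b\|^2+J(x)$, where $J(tx)\le J(x)$ for $0\le t\le1$. The penalty $J$ may take the value $+\infty$ and may depend on the data. Then $t=1$ minimizes $\|tAx-b\|^2$ over $[0,1]$, so $\chi(x)\le0$. This covers Tikhonov regularization with any $L$ and any parameter choice rule, as well as the lasso, total variation, and norm constraints. Spectral filters with factors in $[0,1]$ also satisfy $\chi(x)\le0$. The following form of the classical attenuation effect [9] applies to all of these at once.

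THEOREM 6.1. *In model (14), let $m\ge n$, $\|\bar A\|\le M$, and $1/M\le\|\bar x\|\le M$. With probability at least $1-C(m^{-1}+(\sigma m)^{-2})$, every $x$ with $\chi(x)\le0$ satisfies*
$$\|x-\bar x\|\ge c\min\{1,\sigma^2m\}.$$
*The constants $c,C>0$ depend only on $M$.*

*Proof.* The variable $\chi(\bar x)=\sigma(\bar A\bar x+\sigma E\bar x)^T(E\bar x-e)$ has mean $\sigma^2m\|\bar x\|^2$ and variance at most $C(\sigma^2+\sigma^4m)$. By Chebyshev's inequality, $\chi(\bar x)\ge\sigma^2m\|\bar x\|^2/2$ with the stated probability.

Except with probability $e^{-m/2}$ we also have $\|(E,e)\|\le4\sqrt m$. Hence $\|\nabla\chi(\bar x)\|=\|A^T(2A\bar x-b)\|\le C(1+\sigma^2m)$. Since $\chi$ is convex,
$$0\ge\chi(x)\ge\chi(\bar x)-\|\nabla\chi(\bar x)\|\,\|x-\bar x\|,$$
and the bound follows. □

### 6.3. Example.

Let $s_i=(i+1)^{-a}$ with $a>0$, assume (18), and put $m_0=\sigma^{-(4p+2)/(2p+2a+1)}$. If $m/m_0\to0$, the first term of $v_i$ dominates in (17), and we set $(\gamma,z)=(2a,\sigma^2)$. If $m/m_0\to\infty$, the second term dominates, and we set $(\gamma,z)=(4a,\sigma^4m)$. In both cases, comparing the sums with integrals gives
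$$k^{2p+\gamma+1}\sim\frac{(p+\gamma+1)(2p+\gamma+1)R^2}{p\,(1+B^2)\,z},\qquad\Phi\sim\frac{2p+\gamma+1}{\gamma+1}\,R^2k^{-2p}.$$

With few equations, the noise in the matrix therefore multiplies Pinsker's risk for a known matrix by exactly $(1+B^2)^{2p/(2p+2a+1)}$. With many equations it changes the rate, which becomes $(\sigma^4m)^{2p/(2p+4a+1)}$.

The deblurring experiment of [2] has $m=n=1024$, $\|\bar x\|=1$, and $\sigma^2m=2.56$. Consider the same scaling in the present model: $m=n\to\infty$, $B=1$, $\eta<1$, and $\sigma^2m$ constant. By Theorem 6.1, with probability tending to one, every method of section 6.2 has an error bounded away from zero, however it is tuned. By Theorem 5.1, the risk of TRTLS tends to zero at the optimal rate $n^{-2p/(2p+4a+1)}$, and for small $\eta$ its constant is arbitrarily close to the optimal one. With probability tending to one, bisection computes this solution.
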